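# A direct convergence proof for asynchronous generalized Nash equilibrium seeking with node variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give an elementary convergence proof for AD-GENO, the asynchronous algorithm of Cenedese, Belgioioso, Grammatico and Cao for generalized Nash equilibrium (GNE) seeking in strongly monotone games. We prove one deterministic inequality and sum it in expectation, without any fixed-point or supermartingale convergence theorem. For uniformly activated agents, we recover the original bounds on the step sizes and on the relaxation parameter. For non-uniform activation, we show that the original statement is false, and that it holds with the same bounds once each agent rescales its step according to its activation probability.

## 1. Introduction

### 1.1 Motivation and literature overview

Agents that compete for shared resources over a network seldom compute at the same speed. This motivates equilibrium seeking algorithms in which they act one at a time, on outdated data.

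Yi and Pavel derived distributed GNE seeking algorithms from a preconditioned forward–backward splitting [3], and made them asynchronous for equality constraints [4] through the ARock framework of Peng et al. [5]. Cenedese et al. [1], after the preliminary work [2], treated inequality constraints, first with auxiliary variables on the edges (AD-GEED) and then on the nodes (AD-GENO). Their main result [1, Th. 4] is the almost sure convergence of AD-GENO. Related algorithms are analyzed by the method of ARock in [6, 7].

The proof in [1] uses maximal monotonicity, cocoercivity and a composition theorem to show that the update operator is averaged. It then invokes ARock, which rests on a metric over windows of past iterates, supermartingale convergence and a cluster point argument. An induction over activation histories finally passes from edges to nodes. The appeal to ARock also leaves two gaps. The agents' blocks are not orthogonal in the preconditioned metric, which costs a condition number in [5, Sec. 1.3]. Moreover, ARock rescales each step according to the activation probability, while AD-GENO does not.

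Here, we show directly that the mean square errors of the strategies are summable. We choose a norm in which the edge variables cancel, and estimate the overlap between the blocks edge by edge, so that no condition number appears. The passage to node variables reduces to one invariant.

Several ingredients are borrowed. The norm is a modification of the Condat–Vũ metric [10, 11] used in [1]. The rescaling, and the weight in the estimate of the delay term, come from [5]. Labelling updates by reading time and summing the delay errors in expectation come from perturbed iterate analysis [8, 9].

Our statement compares with [1, Th. 4] as follows.

- **Activation.** Agent $i$, drawn with probability $p_i$, uses the relaxation $\eta p_{\min}/p_i$. This changes nothing under uniform activation. Without it, the theorem is false (Proposition 1).
- **Parameters.** We cover every choice allowed by [1, Th. 4] within the input ranges $\eta\in(0,1)$ and $\rho\in(0,1]$ of [1, Alg. 3 and Alg. 1]. Larger $\eta$ or $\rho$ are covered only under a further bound on the step size $\delta$.
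- **Delays.** They are bounded and otherwise arbitrary, except that the active agent is drawn independently of the delayed state. This hypothesis of ARock is implicit in the proof in [1]; see Remark 1.

### 1.2 Organization of the paper

Sections 2 and 3 fix the notation and the game. Section 4 treats AD-GEED. Section 5 contains the main result, on AD-GENO, and the counterexample. Section 6 concludes, and the proofs are in the appendices.

## 2. Notation

### 2.1 Basic notation

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and matrices carry the induced norm. For $K\succeq0$, we set $\|s\|_K^2:=\langle s,Ks\rangle$. We stack vectors with $\operatorname{col}$ and build block-diagonal matrices with $\operatorname{diag}$.

### 2.2 Operator-theoretic notation

For a closed convex set $C$, we denote the projection by $\operatorname{proj}_C$ and the normal cone by $N_C$. We use two facts: $y-\operatorname{proj}_C(y)\in N_C(\operatorname{proj}_C(y))$, and $\langle u-u',y-y'\rangle\ge0$ whenever $u\in N_C(y)$ and $u'\in N_C(y')$.

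## 3. Problem Formulation

### 3.1 Mathematical formulation

Each of $N\ge2$ agents chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ to minimize $f_i(x_i,x_{-i})$, subject to the $m$ shared constraints $Ax\le b$. Here $x=\operatorname{col}(x_i)\in\mathbb R^n$, $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i$. We set $\Omega:=\prod_i\Omega_i$, $\Lambda:=\operatorname{diag}(A_i)$, $\bar b:=\operatorname{col}(b_i)$ and $F(x):=\operatorname{col}(\nabla_{x_i}f_i(x))$.

**Standing Assumption 1.** The sets $\Omega_i$ are nonempty, compact and convex, and Slater's constraint qualification holds. Each $f_i$ is convex and continuously differentiable in $x_i$. The mapping $F:\mathbb R^n\to\mathbb R^n$ is $\alpha$-strongly monotone and $\ell$-Lipschitz continuous. □

The agents communicate over a connected undirected graph, in which agent $i$ has the neighbor set $\mathcal N_i$ and the degree $d_i$. Each edge $l=(i,j)$ is oriented arbitrarily and belongs to its tail $i$. The incidence matrix $V$ acts on $\lambda=\operatorname{col}(\lambda_i)\in\mathbb R^{mN}$ by $(V\lambda)_l=\lambda_i-\lambda_j$, and $L:=V^\top V$ is the Laplacian. Since $L$ dominates the Laplacian of the star centered at $j$, we have $\lambda_{\max}(L)\ge d_j+1$ for every $j$.

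### 3.2 Generalized Nash Equilibrium

The variational GNE (v-GNE) is the feasible point $x^*$ such that $\langle F(x^*),x-x^*\rangle\ge0$ for all feasible $x$. It exists and is unique [12, Th. 2.3.3]. By Slater's condition, there is a multiplier $\lambda^\circ$ with
$$-F(x^*)-A^\top\lambda^\circ\in N_\Omega(x^*),\qquad Ax^*-b\in N_{\mathbb R^m_{\ge0}}(\lambda^\circ).$$

Fix $\rho>0$ and let $\lambda^*:=\operatorname{col}(\lambda^\circ,\dots,\lambda^\circ)$. The vectors $A_ix_i^*-b_i-\frac1N(Ax^*-b)$ sum to zero. As the graph is connected, they are the blocks of $\rho V^\top\sigma^*$ for some $\sigma^*$. Hence $\varpi^*:=\operatorname{col}(x^*,\sigma^*,\lambda^*)$ satisfies
$$-F(x^*)-\Lambda^\top\lambda^*\in N_\Omega(x^*),\qquad \Lambda x^*-\bar b-\rho V^\top\sigma^*\in N_{\mathbb R^{mN}_{\ge0}}(\lambda^*),\qquad V\lambda^*=0. \tag{1}$$

## 4. Asynchronous Distributed Algorithm with Edge Variables (AD-GEED)

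### 4.1 Algorithm design

Let $\chi:=\min\{\alpha/\ell^2,\lambda_{\max}(L)^{-1}\}$. As in [1], the step sizes are positive and satisfy
$$\tau_i\le\frac1{\|A_i\|+\vartheta},\qquad \delta\le\frac1{2\rho+\vartheta},\qquad \varepsilon_i\le\frac1{\rho d_i+\|A_i\|+\vartheta},\qquad \vartheta>\frac1{2\chi}. \tag{2}$$
Put $a:=\delta\rho^2$, $\tau:=\operatorname{diag}(\tau_iI)$ and $\varepsilon:=\operatorname{diag}(\varepsilon_iI)$. The operator $T$ of [1] maps $\varpi=\operatorname{col}(x,\sigma,\lambda)$ to $\operatorname{col}(\tilde x,\tilde\sigma,\tilde\lambda)$, where
$$\begin{aligned}
\tilde x&=\operatorname{proj}_\Omega\big(x-\tau(F(x)+\Lambda^\top\lambda)\big),\\
\tilde\sigma&=\sigma+\delta\rho V\lambda,\\
\tilde\lambda&=\operatorname{proj}_{\mathbb R^{mN}_{\ge0}}\big(\lambda+\varepsilon(\Lambda(2\tilde x-x)-\bar b-\rho V^\top\sigma-(1+2a)L\lambda)\big).
\end{aligned}\tag{3}$$

Let $H_i$ be the coordinate projection onto the variables of agent $i$, namely $x_i$, $\lambda_i$ and the $\sigma_l$ on the edges leaving $i$. Given activation probabilities $p_i>0$, set $\eta_i:=\eta\,p_{\min}/p_i$. From a given $\varpi(0)$, AD-GEED draws an agent $i_k$ at each iteration and performs
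$$\varpi(k+1)=\varpi(k)+\Delta(k),\qquad \Delta(k):=\eta_{i_k}H_{i_k}\big(T\hat\varpi(k)-\hat\varpi(k)\big). \tag{4}$$
The delayed state is $\hat\varpi(k):=\varpi(k)-\sum_{t\in J(k)}\Delta(t)$, where $J(k)$ lists the earlier updates that are not visible at iteration $k$.

**Standing Assumption 2 (Bounded delays).** For every $k$, $J(k)\subseteq\{k-\bar\varphi,\dots,k-1\}$. Conditionally on $i_0,\dots,i_{k-1}$ and $J(0),\dots,J(k)$, the event $i_k=i$ has probability $p_i$. □

**Remark 1.** Agent-wise delays $\varphi_j(k)\le\bar\varphi$, as in [1], correspond to $J(k)=\{t:\,k-\varphi_{i_t}(k)\le t<k\}$. As in [5–7], an agent may be drawn while one of its own updates is pending. The text of [1] also takes the active agent's own variables to be current. With nonzero delays, this makes $\hat\varpi(k)$ depend on $i_k$, a case covered neither by ARock nor by our theorems. □

### 4.2 Convergence

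We require
$$0<\eta<\frac1{2\bar\varphi\sqrt{p_{\min}}+1}\Big(2-\frac1{2\chi\vartheta}\Big), \tag{5}$$
together with one of the two conditions
$$\text{(a)}\ \ \eta\le1\text{ and }\rho\le1,\qquad\qquad\text{(b)}\ \ 6\chi\vartheta\,\delta\rho\max\{1,\rho\}\le1. \tag{6}$$
Case (a) contains the input ranges of [1], and case (b) goes beyond them. By (2) and (5), we can fix $\beta\in(\frac1{2\chi\vartheta},1)$ such that
$$g:=\tfrac12(2-\beta-\eta)>\eta\bar\varphi\sqrt{p_{\min}}. \tag{7}$$

To each agent we associate a quadratic form, which (2) bounds from below:
$$\|\varpi\|_i^2:=\frac{\|x_i\|^2}{\tau_i}-2\langle A_ix_i,\lambda_i\rangle+\frac{\|\lambda_i\|^2}{\varepsilon_i}\ \ge\ \vartheta\|x_i\|^2+(\vartheta+\rho d_i)\|\lambda_i\|^2. \tag{8}$$
With the shifted edge variable $Y\varpi:=\rho\sigma+aV\lambda$, we define
$$\|\varpi\|_\Psi^2:=\sum_i\|\varpi\|_i^2+\frac{\|Y\varpi\|^2}a,\qquad D(\varpi):=\sum_i\|H_i\varpi\|_\Psi^2,\qquad Q_j(\varpi):=\|\varpi\|_j^2+\frac{\|Y\varpi\|^2}a.$$
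The corresponding symmetric bilinear forms are $\langle\cdot,\cdot\rangle_i$ and $\langle\cdot,\cdot\rangle_\Psi$. In the next inequality, $D$ accounts for the random activation and $Q_j$ for a pending update of agent $j$.

**Lemma 1.** Let (2), (5) and (6) hold. There is $c_0>0$ such that, for every $\varpi$ and every agent $j$, the residual $r:=\varpi-T\varpi$ satisfies
$$2\langle r,\varpi-\varpi^*\rangle_\Psi\ge(\eta+g)D(r)+gQ_j(r)+c_0\big(\|x-x^*\|^2+\|x-\tilde x\|^2\big).\qquad\square$$

*Proof.* See Appendix A.1.

**Theorem 1.** Let (2), (5) and (6) hold. Then the iterates of (4) satisfy
$$\sum_{k\ge0}\mathbb E\big[\|x(k)-x^*\|^2+\|\hat x(k)-x^*\|^2\big]<\infty.$$
In particular, $x(k)$ and $\hat x(k)$ converge to $x^*$ almost surely. □

*Proof.* See Appendix A.2.

## 5. Asynchronous Distributed Algorithm with Node Variables (AD-GENO)

In (3), the update of $\lambda_i$ uses $\sigma$ only through $(V^\top\sigma)_i$. AD-GENO stores this quantity in two parts: a private variable $z_i$, and a buffer $\mu_i$ in which the neighbors write.

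**Algorithm 1 (AD-GENO).** Take any $x(0)$ and $\lambda(0)$, and set $z_i=\mu_i=0$ for all $i$. At iteration $k$, agent $i=i_k$ proceeds as follows.

- **Reading.** Set $z_i\leftarrow z_i+\mu_i$ and $\mu_i\leftarrow0$. Copy the stored values of $z_i$ and of the required strategies and multipliers. The copies carry a hat.
- **Update.** Compute
$$\begin{aligned}
\tilde x_i&=\operatorname{proj}_{\Omega_i}\big(\hat x_i-\tau_i(\nabla_{x_i}f_i(\hat x)+A_i^\top\hat\lambda_i)\big),\\
\tilde\lambda_i&=\operatorname{proj}_{\mathbb R^m_{\ge0}}\Big(\hat\lambda_i+\varepsilon_i\Big(A_i(2\tilde x_i-\hat x_i)-b_i-\rho\hat z_i-(1+2a)\sum_{j\in\mathcal N_i}(\hat\lambda_i-\hat\lambda_j)\Big)\Big).
\end{aligned}$$
- **Writing** (at most $\bar\varphi$ iterations later). Add $\eta_i(\tilde x_i-\hat x_i)$ to $x_i$, and $\eta_i(\tilde\lambda_i-\hat\lambda_i)$ to $\lambda_i$. For each edge $(i,j)$ leaving $i$, add $\eta_i\delta\rho(\hat\lambda_i-\hat\lambda_j)$ to $z_i$ and subtract it from $\mu_j$.

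Here $J(k)$ is the set of iterations whose writing is pending at the $k$-th reading.

**Remark 2.** We have absorbed a constant factor into $\mu_i$. We have also corrected three misprints in [1, Alg. 3], which conflict with the equivalence to AD-GEED asserted there. The coefficient of the disagreement term must be $-(2\delta\rho^2+1)$, the update of $z_i$ from $\mu_i$ needs a factor $\rho$, and $\mu_j$ must be written only along outgoing edges. □

**Theorem 2.** Choose $\tau_i,\delta,\varepsilon_i$ as in (2), and let
$$\eta\in\Big(0,\ \frac{cNp_{\min}}{2\bar\varphi\sqrt{p_{\min}}+1}\Big(2-\frac1{2\chi\vartheta}\Big)\Big],\qquad c\in(0,1), \tag{9}$$
or, more generally, let $\eta$ satisfy (5). Suppose that (6) holds. Then the strategies generated by AD-GENO converge to the v-GNE almost surely, and their mean square errors are summable. □

*Proof.* See Appendix B.

Under uniform activation, $\eta_i=\eta$ as in [1]. The next result shows that this choice fails for general probabilities, so that [1, Th. 3 and Th. 4] cannot be proved as stated. It plays no role in the proof of Theorem 2.

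**Proposition 1.** There exist a game, activation probabilities, deterministic delays, an initial condition, and parameters satisfying (2) and (9) with $\rho=1$ and $\eta<1$, for which the following holds. If all agents use $\eta_i=\eta$, then almost surely $x(k)$ does not converge to $x^*$. The same is true if every agent sees its own updates without delay. □

*Proof.* See Appendix C.

## 6. Conclusion

The convergence of AD-GENO follows from one inequality for the residual, a telescoping sum and an invariant of the memory. With non-uniform activation, a common relaxation parameter can destabilize the algorithm, and rescaling restores convergence. Delays that depend on the identity of the active agent remain outside this analysis.

## Appendix A. Proofs of Section 4

### A.1 Proof of Lemma 1

Let $\gamma:=\eta+g$, so that $\gamma+g=2-\beta$. The inequality $2\beta\vartheta>1/\chi$ gives
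$$2\alpha\beta\vartheta>\ell^2,\qquad K:=2\beta\vartheta I-L\succeq0,\qquad 2\beta\vartheta\ge d_j+1, \tag{10}$$
and in particular $\vartheta>1$. In case (a), $a\le\rho/(2+\vartheta)\le\frac13$ and $\gamma\le\frac32$. In case (b), $3a\le\beta\min\{1,\rho\}$. In both cases, therefore, $a\le1$ and $\gamma(1+a)\le2$.

Write $q:=x-\tilde x$, $s:=\lambda-\tilde\lambda$, $u:=V\lambda$ and $v:=u-\frac12Vs$. Then $r=\operatorname{col}(q,-\delta\rho u,s)$ and $Yr=-aV\tilde\lambda=-a(v-\frac12Vs)$.

*Step 1: the projections.* By (3),
$$\begin{aligned}
\tau^{-1}q-\Lambda^\top s-F(x)-\Lambda^\top\tilde\lambda&\in N_\Omega(\tilde x),\\
\varepsilon^{-1}s-\Lambda q+\Lambda\tilde x-\bar b-V^\top\big(Y\varpi+(1+a)u\big)&\in N_{\mathbb R^{mN}_{\ge0}}(\tilde\lambda).
\end{aligned}$$
Subtract the inclusions (1), pair with $\tilde x-x^*$ and $\tilde\lambda-\lambda^*$, and add. The terms $\langle\Lambda(\tilde x-x^*),\tilde\lambda-\lambda^*\rangle$ cancel, and we obtain
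$$\sum_i\langle r,T\varpi-\varpi^*\rangle_i\ge\langle F(x)-F(x^*),\tilde x-x^*\rangle+\langle Y(\varpi-\varpi^*)+(1+a)u,V\tilde\lambda\rangle.$$
Now add $\sum_i\|r\|_i^2+a^{-1}\langle Yr,Y(\varpi-\varpi^*)\rangle$ to both sides. The edge variables cancel on the right, and $\langle u,V\tilde\lambda\rangle=\|v\|^2-\frac14\|Vs\|^2$. Thus
$$\langle r,\varpi-\varpi^*\rangle_\Psi\ge\sum_i\|r\|_i^2+\alpha\|x-x^*\|^2-\ell\|x-x^*\|\|q\|+(1+a)\big(\|v\|^2-\tfrac14\|Vs\|^2\big). \tag{11}$$

*Step 2: the edges.* On an edge $l=(i,i')$, we have $(YH_ir)_l=-a(u_l-s_i)$ and $(YH_{i'}r)_l=-as_{i'}$, while the other blocks give zero. This edge therefore contributes to $\gamma D(r)+gQ_j(r)$ the amount
$$C_l:=\gamma a\Big\|v_l-\frac{s_i+s_{i'}}2\Big\|^2+\gamma a\|s_{i'}\|^2+ga\Big\|v_l-\frac{s_i-s_{i'}}2\Big\|^2.$$
For every $w$, we have $a\|v_l-w\|^2\le(1+a)(\|v_l\|^2+a\|w\|^2)$, since the difference is $\|v_l+aw\|^2$. Using $\gamma(1+a)\le2$ and $a\le1$, and then the parallelogram law, we get
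$$\begin{aligned}
C_l&\le2(1+a)\|v_l\|^2+a\Big(\tfrac12\|s_i+s_{i'}\|^2+\gamma\|s_{i'}\|^2+\tfrac g2\|s_i-s_{i'}\|^2\Big)\\
&\le2(1+a)\|v_l\|^2-\tfrac a2\|s_i-s_{i'}\|^2+(3-\beta)a\big(\|s_i\|^2+\|s_{i'}\|^2\big).
\end{aligned}$$
Sum over the edges and subtract $\gamma D(r)+gQ_j(r)$ from twice (11). The remaining node terms are $\beta\sum_i\|r\|_i^2+g\sum_{i\ne j}\|r\|_i^2$, so (8) gives
$$2\langle r,\varpi-\varpi^*\rangle_\Psi-\gamma D(r)-gQ_j(r)\ge\Big[2\alpha\|x-x^*\|^2-2\ell\|x-x^*\|\|q\|+\beta\vartheta\|q\|^2\Big]+R,$$
where
$$R:=\tfrac12\|s\|_K^2+g\sum_{i\ne j}(\vartheta+\rho d_i)\|s_i\|^2-\big((3-\beta)a-\beta\rho\big)\sum_id_i\|s_i\|^2.$$
By (10), the bracket is a positive definite form in $(\|x-x^*\|,\|q\|)$, which provides $c_0$. It remains to show that $R\ge0$. In case (b) this is immediate, because $3a\le\beta\rho$.

*Step 3: the sign of $R$ in case (a).* Here $g\ge\frac12(1-\beta)$ and $(3-\beta)a-\beta\rho\le\rho h$, where $h:=\frac{3-\beta}{2+\vartheta}-\beta$. We may assume $h>0$. With $d:=d_j$, we claim that
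$$2(1+\beta)\,d\,h\le1-\beta. \tag{12}$$
Indeed, (10) gives $h\le\beta(5-6\beta-d)/(d+1+4\beta)$, and
$$\begin{aligned}
&(1-\beta)(d+1+4\beta)-2d\beta(1+\beta)(5-6\beta-d)\\
&\qquad=2(1-3\beta+6\beta^3)+(d-1)\big[1+(2d-9)\beta+(2d+4)\beta^2+12\beta^3\big].
\end{aligned}$$
The first term is positive, since $\frac12+\frac12+4\beta^3\ge3\beta$ by the AM–GM inequality. For $d\ge2$, the square bracket is at least $1-5\beta+8\beta^2>0$. This proves (12).

In particular $h\le g$. Let $s'$ be $s$ with its $j$-th block set to zero. Then
$$R\ge\tfrac12\|s\|_K^2+g\vartheta\|s'\|^2-dh\|s_j\|^2.$$
The $j$-th diagonal block of $K$ is $(2\beta\vartheta-d)I\succeq I$, so
$$\|s_j\|\le\|s-s'\|_K\le\|s\|_K+\sqrt{2\beta\vartheta}\,\|s'\|.$$
By the Cauchy–Schwarz inequality,
$$\|s_j\|^2\le\Big(2+\frac{2\beta}g\Big)\Big(\tfrac12\|s\|_K^2+g\vartheta\|s'\|^2\Big).$$
Finally, $2+\frac{2\beta}g\le\frac{2(1+\beta)}{1-\beta}\le\frac1{dh}$ by (12). Hence $R\ge0$. ∎

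### A.2 Proof of Theorem 1

Let $r(k):=\hat\varpi(k)-T\hat\varpi(k)$, with strategy component $q(k)$, and let $\theta:=\eta\sqrt{p_{\min}}$. Define
$$W_k:=\mathbb E\|\varpi(k)-\varpi^*\|_\Psi^2,\qquad D_k:=\mathbb E\,D(r(k)),\qquad e_k:=\mathbb E\big[\|\hat x(k)-x^*\|^2+\|q(k)\|^2\big],$$
with $D_k:=0$ for $k<0$. These numbers are finite, because each iterate takes finitely many values.

By Standing Assumption 2, the conditional mean of $\Delta(k)$ is $-\eta p_{\min}r(k)$, and
$$\mathbb E\|\Delta(k)\|_\Psi^2=\sum_i\frac{\eta^2p_{\min}^2}{p_i}\,\mathbb E\|H_ir(k)\|_\Psi^2\le\theta^2D_k. \tag{13}$$
Expanding the square in $W_{k+1}$ therefore gives
$$W_{k+1}\le W_k-\eta p_{\min}\Big(\mathbb E\Big[2\langle r(k),\hat\varpi(k)-\varpi^*\rangle_\Psi+2\sum_{t\in J(k)}\langle r(k),\Delta(t)\rangle_\Psi\Big]-\eta D_k\Big).$$
Each $\Delta(t)$ involves the variables of one agent only, so Young's inequality yields
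$$2\langle r(k),\Delta(t)\rangle_\Psi\ge-\theta\max_jQ_j(r(k))-\theta^{-1}\|\Delta(t)\|_\Psi^2.$$
There are at most $\bar\varphi$ such terms, and $\bar\varphi\theta\le g$ by (7). Apply Lemma 1 at $\hat\varpi(k)$ with the maximizing $j$, enlarge $J(k)$ to the whole window, and use (13):
$$W_{k+1}\le W_k-\eta p_{\min}\Big(c_0e_k+gD_k-\theta\sum_{t=k-\bar\varphi}^{k-1}D_t\Big).$$
Sum over $k=0,\dots,M$. Inside the parentheses, each $D_t$ receives a total coefficient of at least $g-\bar\varphi\theta\ge0$. Letting $M\to\infty$, we obtain
$$\sum_{k\ge0}e_k\le\frac{W_0}{c_0\,\eta\,p_{\min}}.$$
Since $\|x(k)-\hat x(k)\|^2\le\bar\varphi\eta^2\sum_{t\in J(k)}\|q(t)\|^2$, the series in the statement converges. A nonnegative random series with finite expectation is almost surely finite, so its terms tend to zero almost surely. ∎

## Appendix B. Proof of Theorem 2

For an edge $l=(i,j)$, let $\sigma_l$ be the sum of the quantities $\eta_i\delta\rho(\hat\lambda_i-\hat\lambda_j)$ over the completed writings of agent $i$. Then, at all times,
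$$z_i+\mu_i=(V^\top\sigma)_i\qquad\text{for every }i.$$
Indeed, both sides start at zero, and a reading changes neither. A writing adds the increment of $\sigma_l$ to both sides at the tail of $l$, and subtracts it from both sides at the head.

Every reading thus returns $\hat z_i=(V^\top\hat\sigma)_i$. Consequently, Algorithm 1 produces the increments of (4) with $\sigma(0)=0$. Its stored strategies are $\hat x(k)$, and adding the pending increments gives $x(k)$. Since $cNp_{\min}<1$, condition (9) implies (5), and Theorem 1 applies. ∎

## Appendix C. Proof of Proposition 1

By the invariant of Appendix B, we may work with edge variables.

*The example.* Take the path on $N=5001$ agents, with its first edge oriented as $l=(2,1)$. Let $m=n_i=A_i=1$, $b_i=0$, $\Omega_i=[-N,1]$ and $f_i=\frac12(x_i-1)^2$. Then $\varpi^*=\operatorname{col}(\mathbf 0,\mathbf 0,\mathbf 1)$ and $\chi>\frac14$. Choose
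$$\rho=1,\qquad\vartheta=4,\qquad\delta=\tfrac16,\qquad\bar\varphi=10^4,\qquad p_2=\tfrac12,\qquad p_i=10^{-4}\quad(i\ne2).$$
Every $\eta\in(0.002,0.003)$ satisfies (9) with $c=0.9$; fix one. Let all $\tau_i$, and all $\varepsilon_i$ with $i\ge2$, equal a number $\kappa$. Then (2) holds for small $\varepsilon_1,\kappa>0$.

Divide time into rounds of $\bar\varphi+1$ iterations, and let updates become visible at the end of their round. In the second variant, each agent sees its own updates at once. In both variants, a round acts on the state by a piecewise affine map, determined by the numbers $\nu_i$ of activations in that round. With the projections omitted, it acts on $\varpi-\varpi^*$ by a matrix $G$. The matrices $G_1,G_2,\dots$ of successive rounds are i.i.d. and take finitely many values.

*Volume grows.* At $\kappa=0$, the variables $x,\lambda_2,\dots,\lambda_N$ do not move. Thus $G$ is block triangular, and its only diagonal block other than an identity acts on $(\sigma_l,\lambda_1)$. It equals
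$$\begin{bmatrix}1&-\eta\nu_2/6\\ \omega&1-4\omega/3\end{bmatrix},$$
with $\omega=\eta\nu_1\varepsilon_1$ in the first variant, and $\omega=\frac34\big(1-(1-\frac43\eta\varepsilon_1)^{\nu_1}\big)$ in the second. In both,
$$\det G=1+\tfrac16\varepsilon_1\eta\,\nu_1(\eta\nu_2-8)+O(\varepsilon_1^2).$$
The $\nu_i$ are multinomial, so
$$\mathbb E[\nu_1(\eta\nu_2-8)]=(\bar\varphi+1)\,p_1(\eta\bar\varphi p_2-8)>0.$$
For small $\varepsilon_1>0$, every value of $\det G$ is therefore positive, and $\mathbb E\log\det G>0$. By continuity, both facts persist for small $\kappa>0$ and under a small change of $\eta$.

The determinant of each of the finitely many affine pieces of the round maps is a polynomial in $\eta$ that equals $1$ at $\eta=0$. We adjust $\eta$ so that none of them vanishes. Preimages of Lebesgue null sets under the round maps are then null.

By the strong law of large numbers, $\det(G_t\cdots G_1)\to\infty$ almost surely. Also, almost surely, infinitely many rounds are *complete*, meaning that they activate every agent. Fix an activation sequence with these two properties.

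*Convergence is exceptional.* Suppose that $x(k)\to0$. Along the activations of agent $i$, both $\hat x_i$ and the increments $\eta(\tilde x_i-\hat x_i)$ tend to zero. The projection onto $\Omega_i$ is then eventually inactive, and (3) gives $\hat\lambda_i\to1$.

The value of $\lambda_i$ at the start of a round is the next one that agent $i$ reads, so $\lambda\to\mathbf 1$ along the starts of rounds. The increments of $\lambda_i$ tend to zero as well: in the first variant they are equal within a round, and in the second they are differences of consecutive readings. Hence $\tilde\lambda_i\to1$, the dual projections are eventually inactive, and (3) gives $(V^\top\hat\sigma)_i\to0$ along the activations of $i$. As $V^\top$ is injective on a tree, $\varpi\to\varpi^*$ along the starts of complete rounds.

It follows that, at the start of some round $t_0$, the vector $\varpi-\varpi^*$ lies in the subspace
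$$\{w:\ G_{t-1}\cdots G_{t_0}w\to0\text{ along the complete rounds }t\}.$$
This subspace is proper, because the determinants diverge. The initial states for which $x(k)\to0$ therefore lie in a countable union of null sets. By Fubini's theorem, there is an initial state $\operatorname{col}(x^0,\sigma^0,\lambda^0)$ from which convergence has probability zero.

Finally, starting from $\sigma^0$ with $\bar b=0$ produces the same $(x,\lambda)$ as starting from $\sigma(0)=0$ with $\bar b=V^\top\sigma^0$. The entries of this $\bar b$ still sum to $b=0$. The game is thus unchanged, and the initialization is the one prescribed by the algorithm. ∎
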